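# When Noisy Partial Feedback Counts: Minimax Regret for Every Convex Model of Temporally-Partitioned Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with temporally-partitioned rewards, a pull emits a stream of signals before its reward is complete. We allow the reward to be any function of this stream, and the law of the stream to range over any known convex family. The signals may therefore be noisy, biased, censored or randomly delayed. For every such model, number of arms and horizon, we determine the minimax regret in stationary, oblivious and adaptive environments, up to a polylogarithmic factor in the horizon that does not depend on the model. All three answers come from one function: the largest difference in mean reward that a sample of unfinished pulls cannot detect. The three rates can be polynomially far apart. In particular, the same weak early signal can remove the cost of delay in oblivious environments and be worthless in adaptive ones.

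## 1 Introduction

Many decisions pay off late but produce evidence early. Romano et al. [2022] formalized this as the multi-armed bandit with temporally-partitioned rewards (TP-MAB). They studied rewards made of $\alpha$ independent parts of equal size, and proposed general relationships between partial and cumulative rewards as the next problem. Their leading regret term improves by a factor $1/\alpha$. This gain comes from the small variance of a sum of independent parts, which a learner who waits for the complete reward can also exploit. It therefore leaves open how much is gained by seeing the evidence *early*. We answer this question for a general statistical relationship between evidence and reward.

**Motivating applications.** A skipped song reveals little of a playlist's total reward, but it may say much about the listener's taste. Similarly, an early biomarker is not a part of a patient's final outcome. It is a noisy and possibly biased predictor, which may become useful only when averaged over many patients. Bounds on the missing reward of each pull do not capture this kind of information.

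**Original Contributions.** Let $\omega(m,n,\delta)$ be the largest gap in mean reward between two admissible laws whose samples are within total variation $\delta$, when a sample consists of $n$ pulls cut off after $m-1$ signals. For $K$ arms and horizon $T$, put

$$a_m=\omega\big(m,\lceil m/K\rceil,\tfrac18\big),\qquad b_m=\omega\big(m,m,\tfrac18\sqrt{m/T}\big). \tag{1}$$

Theorems 1–3 show that the minimax regret is as follows, up to a factor $O(\ln^6T)$ with universal constants.

| Environment | Minimax regret |
|---|---|
| Stationary | $\Lambda_{\rm sta}:=\max_{m\le T}\ m\,a_m$ |
| Oblivious | $\Lambda_{\rm obl}:=\Lambda_{\rm sta}+\max_{m\le T}\sqrt{mT}\,b_m$ |
| Adaptive | $\Lambda_{\rm ada}:=\max_{m\le T}\sqrt{mT}\,a_m$ |

Thus the value of partial feedback reduces to a two-point testing problem with no sequential element.

The oblivious upper bound is the hardest part. Since $b_m$ does not involve $K$, the learner must use signals that are too weak to help at a sampling rate of $1/K$. Our algorithm concentrates samples on one randomly chosen arm. It bets on that arm through a linear rule, so that the noise cancels in expectation. The winnings pay for the errors of a coarse procedure that monitors all the arms.

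**Related Works.** When rewards arrive whole after $\tau$ rounds, delay costs an additive term in stationary problems [Joulani et al., 2013; Lancewicki et al., 2021]. The oblivious minimax regret is of order $\sqrt{KT}+\sqrt{\tau T\ln K}$ [Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020]. Van den Broek et al. [2023] extend TP-MABs to parts of unequal sizes.

The closest nonstochastic result is by Bar-On and Mansour [2024]; see Flaspohler et al. [2021] for full information. They bound the regret by the accumulated errors of provisional observations, and ask whether this is optimal when the errors are small. Section 5 shows that it is not. It also shows that partial feedback can remove the cost of delay when every individual error is large.

Vernade et al. [2020], Esposito et al. [2023] and Baghi [2026] study an intermediate state that precedes a delayed reward. Some of their models contain an unknown parameter shared by all pulls, which ours does not. Zhang et al. [2025] bound the Bayesian regret of Thompson sampling with progressive feedback. None of these works gives matching bounds for a general signal model.

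We borrow several ideas:

- The duality between two-point bounds and linear estimators comes from Donoho and Liu [1991], Juditsky and Nemirovski [2009], and Polyanskiy and Wu [2019]. Lemma 1 is a version for small total variation.
- Repeating one random sign over a segment of rounds follows Weinberger and Ordentlich [2002].
- Our weights follow the potential method [Cesa-Bianchi and Lugosi, 2006], with a shape that imitates the entropy plus log-barrier regularizer of Bubeck et al. [2018].
- Betting on past sums is classical; see Kapralov and Panigrahy [2011].

## 2 Problem Formulation

There are $K\ge2$ arms and $T\ge K$ rounds. We write $[n]=\{1,\dots,n\}$ and $L=\lceil\log_2T\rceil$. A *model*, known to the learner, consists of:

- a finite set $\mathcal Y$ of *trajectories* $y=(y_1,\dots,y_\tau)$, whose entries are called *signals*;
- a reward function $f:\mathcal Y\to[0,1]$;
- a nonempty compact convex set $\mathcal P$ of probability laws on $\mathcal Y$.

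Let $\mu(P)=\mathbb E_Pf$ and $\rho=\max_{P,Q\in\mathcal P}(\mu(P)-\mu(Q))$. We assume $\rho>0$, since otherwise there is no regret.

In round $t$, the environment assigns a hidden law $P^i_t\in\mathcal P$ to every arm $i$. The learner pulls an arm $i_t$, and a trajectory $Y_t$ is drawn from $P_t^{i_t}$ with fresh randomness. Its $j$-th signal is shown at the end of round $t+j-1$, labelled with $t$. With $\mu^i_t=\mu(P^i_t)$, the regret of a policy $\mathfrak U$ is

$$\mathcal R_T(\mathfrak U)=\mathbb E\Big[\max_{i\in[K]}\sum_{t=1}^T\big(\mu^i_t-\mu^{i_t}_t\big)\Big].$$

The environment is *stationary* if $P^i_t=P^i$ for all $t$, and *oblivious* if all the laws are fixed in advance. It is *adaptive* if the laws may depend on private randomness and on the arms and signals seen before round $t$.

**Example 1 (Playlists).** A user of type $q$ produces a pattern of plays and skips with law $P_q$. A playlist induces an unknown distribution of types, so $\mathcal P$ is the set of mixtures of the laws $P_q$. The reward can be the listening time or any other function of the pattern.

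Random delays, including reward-dependent ones, are represented by blank signals followed by the reward. Rewards that are never observed are represented by taking $\tau>T$.

Convexity says that admissible populations can be mixed. In oblivious environments it costs no generality: the environment can draw the mixture components in advance, which does not decrease the expected regret. In stationary environments it is a real assumption. In particular, we do not impose the independence that is part of $\alpha$-smoothness.

## 3 Interim Resolution

Let $P_{<m}$ be the law of the first $m-1$ signals under $P$, or of all signals if $m>\tau$.

**Definition 1 (Interim resolution).** For integers $m,n\ge1$ and $\delta\in(0,1]$,

$$\omega(m,n,\delta)=\max\big\{\mu(P)-\mu(Q):\ P,Q\in\mathcal P,\ \ \mathrm{TV}(P_{<m}^{\otimes n},Q_{<m}^{\otimes n})\le\delta\big\}.$$

The numbers $a_m,b_m$ and the three rates are defined by (1) and the table after it. Comparing $Q$ with $Q+\frac\delta n(P-Q)$ shows that $\omega(m,n,\delta)\ge\rho\delta/n>0$. Also, nothing is observed when $m=1$. Hence

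$$a_1=b_1=\rho,\qquad a_m\ge\rho/8\quad\text{for }m\le K. \tag{2}$$

All proofs are in the Appendix.

**Theorem 1.** *There is a universal $c>0$ such that, for every model and policy, there are stationary, oblivious and adaptive environments with regret at least $c\Lambda_{\rm sta}$, $c\Lambda_{\rm obl}$ and $c\Lambda_{\rm ada}$, respectively.*

A stationary environment hides one gap for $m$ rounds. A changing environment can hide a fresh gap in each of $T/m$ segments, which multiplies the regret by $\sqrt{T/m}$. However, the learner's advantage from weak evidence adds up linearly over the segments. An oblivious environment must therefore keep the evidence below $\sqrt{m/T}$. An adaptive one can see the evidence and cancel its value.

For the upper bounds we turn resolution into estimators. For a function $g$ of the trajectory, let

$$\operatorname{bias}(g)=\max_{P,Q\in\mathcal P}\big|\mu(P)-\mu(Q)-(\mathbb E_Pg-\mathbb E_Qg)\big|.$$

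**Lemma 1.** *Let $b\ge\omega(m,n,\delta)$ and $M=8nb/\delta$. There is a function $g$ of the first $m-1$ signals with $\operatorname{bias}(g)\le2b$, $\|g\|_\infty\le M$, and $\mathbb E_Pg^2\le M^2/n$ for all $P\in\mathcal P$.*

Finding $g$ is a finite-dimensional convex problem. We use two families of estimators.

The *coarse estimator* $g_m$ is zero for $m<K$. For $m\ge K$, it is given by Lemma 1 with $n=\lceil m/K\rceil$, $\delta=1/8$ and $b=a_m$. By (2), in both cases

$$\operatorname{bias}(g_m)\le8a_m,\qquad\|g_m\|_\infty\le\frac{128\,ma_m}K,\qquad\mathbb E_Pg_m^2\le\frac{2^{13}ma_m^2}K. \tag{3}$$

The *fine estimator* $h_m$ is given by $n=m$, $\delta=\frac18\sqrt{m/T}$ and $b=\Lambda_{\rm obl}/\sqrt{mT}\ge b_m$. It satisfies

$$\operatorname{bias}(h_m)\le\frac{2\Lambda_{\rm obl}}{\sqrt{mT}},\qquad\|h_m\|_\infty\le64\Lambda_{\rm obl},\qquad\mathbb E_Ph_m^2\le\frac{(64\Lambda_{\rm obl})^2}m. \tag{4}$$

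## 4 Algorithms for the General TP-MAB Setting

### 4.1 The TP-SE Algorithm

In stationary environments, successive elimination with the coarse estimators suffices. The constant $C$ below is universal.

> **Algorithm 1: TP-SE**
>
> Start with all arms active. For phases $r=0,1,\dots$, until round $T$:
>
> 1. Pull the active arms cyclically for $2^rK$ rounds.
> 2. If $r\ge1$, let $m=2^{r-1}K$. For each active arm, average $g_m$ over its first $2^{r-1}$ pulls in phase $r-1$. Remove the arms whose average is more than $CLa_m$ below the largest.

**Theorem 2.** *In every stationary environment, TP-SE has regret $O(L^2\Lambda_{\rm sta})$.*

### 4.2 The TP-BET Algorithm

TP-BET has an oblivious mode, with $\Lambda=\Lambda_{\rm obl}$, and an adaptive mode, with $\Lambda=\Lambda_{\rm ada}$. In both modes, $\Lambda\ge\Lambda_{\rm sta}$ and $\Lambda\ge\rho\sqrt T$. Its parameters are

$$\varepsilon=10^{-6}/L,\qquad B=C_0L^4\Lambda,$$

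where $C_0$ is a sufficiently large universal constant.

*Blocks.* A *block* is a set $\{k2^l+1,\dots,(k+1)2^l\}\subseteq[2^L]$ with integers $k\ge0$ and $0\le l<L$. A block $I$ is *ripe* at round $t$ if $\max I+|I|<t$. In that case $g_{|I|}(Y_s)$ and $h_{|I|}(Y_s)$ are known for every $s\in I$. Let $\mathcal D_t$ be the set of maximal ripe blocks.

*Weights and periods.* Every arm has an integer *level* $k$, which determines its weight and its scale:

$$w(k)=e^{\varepsilon k}/K,\qquad u(k)=\max\{1,e^{-\varepsilon k}\}.$$

The distribution $p_t$ is proportional to the current weights. Each arm divides time into its own *periods*, during which its level is constant. We write $w_\Pi,u_\Pi$ for the weight and scale during a period $\Pi$.

*Surveys.* A fair coin $\chi_t\in\{0,1\}$ is tossed in every round. If $\chi_t=1$, the round is a *survey* and $i_t\sim p_t$. For a period $\Pi$ of arm $i$ and a block $I$, let

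$$\hat z_\Pi(I)=\sum_{s\in I\cap\Pi}2\chi_s\,g_{|I|}(Y_s)\Big(\frac{\mathbb 1\{i_s=i\}}{p^i_s}-1\Big). \tag{5}$$

This estimates the advantage of arm $i$ over the mixtures $p_s$ during $I\cap\Pi$.

*Bets.* Let

$$c(s,t)=1+\tfrac1L\,\#\{\text{blocks containing both }s\text{ and }t\}\in[1,2].$$

For $I\in\mathcal D_t$, this value is the same for all $s\in I$, and we denote it by $c(I,t)$. To *bet* on an arm in its period $\Pi$ using numbers $z(I)$, compute

$$\beta_t=\sum_{I\in\mathcal D_t}c(I,t)z(I),\qquad\theta_t=\operatorname{clip}_{[-1,1]}\frac{\beta_t}{10u_\Pi B}. \tag{6}$$

Then pull that arm with probability $(1+\theta_t)/2$, and otherwise draw from $p_t$.

*The favorite.* At most one arm is the *favorite* in a round. In adaptive mode it is drawn afresh: an arm of weight $w$ is chosen with probability $w/(4L)$.

In oblivious mode, a single uniform $U\in[0,1]$ is drawn at the start. Each new period $\Pi$ receives a set $U_\Pi\subseteq[0,1]$ of measure $w_\Pi/(4L)$, disjoint from the sets of the other running periods. The set is chosen by a fixed rule that ignores $U$. If $U\in U_\Pi$, the arm is the favorite throughout $\Pi$.

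Both rules are feasible because Step 2 below keeps the total weight at most $4L$.

> **Algorithm 2: TP-BET**
>
> Set all levels to zero and start a period for each arm. In round $t$:
>
> 1. For each arm, with running period $\Pi$, compute $\hat G=\sum_{I\in\mathcal D_t}\hat z_\Pi(I)$. If $\hat G\ge u_\Pi B$, raise its level by one. If $\hat G\le-(1+5\varepsilon)u_\Pi B$, lower it by one. In either case, call $\Pi$ *decided*, end it with round $t-1$, and start a new period.
> 2. If the total weight exceeds $4L$, start a new *epoch*: reset all levels to zero and start a new period for every arm. Discard empty periods.
> 3. Toss $\chi_t$. If $\chi_t=1$ or there is no favorite, pull $i_t\sim p_t$. Otherwise:
>    - **Adaptive mode.** Bet on the favorite using $z=\hat z_\Pi$.
>    - **Oblivious mode.** Draw $\zeta_t\in\{1,-1,0\}$ with probabilities $\frac14,\frac14,\frac12$. If $\zeta_t=1$, pull the favorite. If $\zeta_t=-1$, draw from $p_t$. If $\zeta_t=0$, bet on the favorite using
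>    $$z(I)=\sum_{s\in I\cap\Pi:\ \chi_s=0}4\zeta_s\,h_{|I|}(Y_s).$$

**Theorem 3.** *In oblivious mode, TP-BET has regret $O(L^6\Lambda_{\rm obl})$ in every oblivious environment. In adaptive mode, it has regret $O(L^6\Lambda_{\rm ada})$ in every adaptive environment.*

The proof shows that a decided period contains a trend on which the bets profit. An epoch can end only after so many decided periods that these profits exceed its regret. Hence only the last epoch costs anything.

Since $b_m$ does not depend on $K$ and $a_m$ is nondecreasing in $K$, Theorems 1–3 give the following.

**Corollary 1.** *For every model, up to polylogarithmic factors in $T$, the oblivious minimax regret with $K$ arms equals the stationary minimax regret with $K$ arms plus the oblivious minimax regret with two arms.*

## 5 Evaluation in Three Settings

We now compute the rates in three models, with $K\le\tau\le T$. The symbol $\asymp$ hides universal constants.

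We use a standard fact. If two Bernoulli means differ by $d>0$, the total variation between the $n$-fold products is at least $\frac14\min\{1,d\sqrt n\}$. This follows by comparing the characteristic functions of the sum at frequency $\min\{n^{-1/2},(nd)^{-1}\}$. For means in $[\frac14,\frac34]$, the total variation is $O(d\sqrt n)$ by Pinsker's inequality. Throughout, $\delta\le1/8$.

**Setting #1: capped parts.** Let $y_j\in\{0,\overline X_j\}$ with $\sum_j\overline X_j=1$. Let $f(y)=\sum_jy_j$, and allow all laws. Put $W_m=\sum_{j\ge m}\overline X_j$.

*Results.* We have $\omega(m,n,\delta)\asymp W_m+\delta/\sqrt n$. For the upper bound, randomly round the observed partial sum to a bit. For the lower bound, either change only the unseen parts or use all-or-nothing trajectories. Hence

$$\Lambda_{\rm sta}\asymp\sqrt{KT}+\max_mmW_m,\qquad\Lambda_{\rm obl}\asymp\Lambda_{\rm ada}\asymp\sqrt{KT}+\max_m\sqrt{mT}\,W_m.$$

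Equal caps give the same rates as a pure delay of $\tau$ rounds. If $W_m=m^{-1/2}$ for $m\le\tau$, all three rates are $\sqrt{KT}$. In that case, the accumulated-error bound of Bar-On and Mansour has an extra term of order $\tau^{1/4}\sqrt T$.

**Setting #2: listeners with a hidden taste.** In Example 1, let a user of type $q\in[0,1]$ play each song independently with probability $q$. The reward is the fraction of songs played.

*Results.* The first signal has mean $\mu(P)$, and all-or-nothing laws are admissible. So $\omega(m,n,\delta)\asymp\delta/\sqrt n$ for $m\ge2$, and all three rates are $\sqrt{KT}$. The caps are equal here too. The improvement over Setting #1 comes entirely from the statistical link between early and late parts.

**Setting #3: a weak surrogate.** The reward is a bit with an arbitrary mean, shown as the last signal. The first signal is a copy of it, flipped with probability $(1-\kappa)/2$, where $0<\kappa\le1$. The other signals are blank.

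*Results.* We have $\omega(m,n,\delta)\asymp\min\{1,\delta/(\kappa\sqrt n)\}$ for $2\le m\le\tau$, and $\omega(m,n,\delta)\asymp\delta/\sqrt n$ for $m>\tau$. Therefore

$$\begin{aligned}\Lambda_{\rm sta}&\asymp\sqrt{KT}+\min\{\tau,\ \sqrt{K\tau}/\kappa\},\\ \Lambda_{\rm obl}&\asymp\Lambda_{\rm sta}+\min\{\sqrt{\tau T},\ \sqrt\tau/\kappa\},\\ \Lambda_{\rm ada}&\asymp\min\{\sqrt{\tau T},\ \sqrt{KT}/\kappa\}.\end{aligned}$$

For $K=2$, $\tau=T^{0.6}$ and $\kappa=T^{-0.4}$, the three rates are $T^{0.6}$, $T^{0.7}$ and $T^{0.8}$.

For $K=2$, $\tau=\sqrt T$ and $\kappa=T^{-1/4}$, the oblivious rate is $\sqrt T$, as if the reward were immediate. The adaptive rate is $T^{3/4}$, as if there were no surrogate.

## 6 Conclusion and Future Works

The interim resolution determines the minimax value of partial feedback in every known convex model, up to logarithmic factors. With noisy signals, this value can depend polynomially on whether the environment reacts to what the learner sees.

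We have not optimized the constants or the logarithms, and TP-BET is not tuned for practical use. Instance-dependent bounds and adaptation to an unknown model remain open.

## Appendix: Omitted Proofs

We use the subadditivity of total variation over products. We also use the following consequence of Freedman's inequality [1975]. If martingale differences are bounded by $D$ and their conditional variances sum to at most $D^2$, then their sum $Z$ satisfies

$$\mathbb P(|Z|\ge xD)\le2e^{-x/3}\qquad(x\ge1). \tag{7}$$

### A.1 Proof of Theorem 1

Fix $m\le T$. It suffices to prove a stationary bound of order $ma_m$, an oblivious bound of order $\sqrt{mT}\,b_m$, and an adaptive bound of order $\sqrt{mT}\,a_m$. Indeed, stationary environments are oblivious.

Given $P,Q\in\mathcal P$, write $P_x=\frac{1+x}2P+\frac{1-x}2Q$ for $x\in[-1,1]$, and $\bar\mu=\mu(P_0)$. Decisions within a segment of $m$ rounds use at most $m-1$ signals of any pull made in that segment.

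**Stationary environments.** Let $P,Q$ attain $a_m$, and put $n=\lfloor3m/(2K)\rfloor$. Then $n\le2\lceil m/K\rceil$ and $n\le3m/4$.

Suppose all arms have law $Q$. Some arm $i$ is pulled at most $m/K$ times in expectation during the first $m$ rounds. By Markov's inequality, with probability at least $1/3$ it is pulled at most $n$ times in these rounds.

This event is determined by the first $n$ truncated trajectories of arm $i$, together with randomness independent of them. Changing the law of arm $i$ to $P$ therefore changes its probability by at most $2\cdot\frac18$. In the changed environment, the regret is at least $\frac1{12}\cdot\frac m4\,a_m$.

In the two remaining constructions, we use $N=\lfloor T/m\rfloor$ segments of length $m$, so that $Nm\ge T/2$. After the last segment, all arms have law $P_0$.

**Oblivious environments.** Let $P,Q$ attain $b_m$, and put $\delta=\frac18\sqrt{m/T}$. Draw an independent fair sign $\sigma$ for each segment. Give arm 1 the law $P_\sigma$, and all other arms the law $P_{-\sigma}$.

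The learner's information about the current sign can be simulated from $m$ truncated samples of $P_\sigma$ and $m$ of $P_{-\sigma}$. Its laws under the two signs are thus within total variation $2\delta$. So the learner's expected reward in each round is at most $\bar\mu+b_m\delta$.

A sum of $N$ fair signs has expected absolute value at least $\sqrt{N/3}$. Since $N\delta\le\sqrt N/8$, the regret averaged over the signs is at least

$$mb_m\big(\tfrac12\sqrt{N/3}-N\delta\big)\ge\tfrac19\sqrt{mT}\,b_m.$$

Some fixed sequence of signs attains this bound.

**Adaptive environments.** Let $P,Q$ attain $a_m$. Draw an independent fair sign $\sigma_{i,r}$ for each arm $i$ and segment $r$. Let $H_t$ be the history of arms and signals seen before round $t$. In round $t$ of segment $r$, set

$$P^i_t=P_{(\sigma_{i,r}-e^i_t)/2},\qquad e^i_t=\mathbb E[\sigma_{i,r}\mid H_t].$$

This definition is recursive in $t$. Given the signs, the likelihood of $H_t$ is a product of the learner's action probabilities and one factor per pull. Each pull's factor involves only one sign. Hence the signs are independent given $H_t$, and $e_t^i$ is a fixed function of $H_t$.

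Given $H_t$, every arm has expected reward $\bar\mu$, and therefore so does the learner. Let $X_i$ be the sum of $\sigma_{i,r}-e^i_t$ over all rounds of all segments. It has mean zero, so for $i\ne j$,

$$\mathcal R_T=\frac{a_m}4\,\mathbb E\max_kX_k\ge\frac{a_m}8\,\mathbb E|X_i-X_j|. \tag{8}$$

*First step: most signs remain uncertain.* Fix a round $t$ in segment $r$. Let $E_i$ be the event that arm $i$ has been pulled at most $2\lceil m/K\rceil$ times in this segment before $t$. At least half of the events $E_i$ always occur.

We have $P^i_t=\frac12P_{\sigma_{i,r}}+\frac12P_{-e^i_t}$. Thus the variable that equals $H_t$ on $E_i$, and a dummy symbol elsewhere, can be simulated from $2\lceil m/K\rceil$ truncated samples of $P_{\sigma_{i,r}}$. Writing $\mathbb P_\pm$ for the law given $\sigma_{i,r}=\pm1$, we obtain

$$\mathbb E\big[|e^i_t|\mathbb 1_{E_i}\big]=\tfrac12\sum_{h\in E_i}|\mathbb P_+(h)-\mathbb P_-(h)|\le\tfrac14.$$

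It follows that $\mathbb E[1-(e^i_t)^2]\ge\mathbb P(E_i)-\frac14$. Averaging over the arms, we find an arm $i$ with $\sum_t\mathbb E[1-(e^i_t)^2]\ge Nm/4$.

*Second step: fluctuations.* Fix $j\ne i$, and let $D_r$ be the contribution of segment $r$ to $X=X_i-X_j$. By the conditional independence of the signs, the $D_r$ are martingale differences, and

$$\mathbb E[D_r\sigma_{i,r}]=\sum_{t\text{ in segment }r}\mathbb E[1-(e^i_t)^2].$$

Cauchy–Schwarz gives $\mathbb EX^2=\sum_r\mathbb ED_r^2\ge Nm^2/16$. Since $|D_r|\le4m$, Azuma's inequality gives $\mathbb EX^4=O(N^2m^4)$. By Hölder's inequality,

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}=\Omega(m\sqrt N).$$

Substituting into (8) completes the proof. ∎

### A.2 Proof of Lemma 1

Put $\lambda=\delta/(4M)$. With $g$ ranging over functions of the first $m-1$ signals, define

$$J(P,Q)=\max_{\|g\|_\infty\le M}\big\{\mathbb E_Pg-\mathbb E_Qg-\lambda(\mathbb E_Pg^2+\mathbb E_Qg^2)\big\}.$$

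The function $J$ is nonnegative and jointly convex, and $J(Q,Q)=0$.

*First step: if $J(P,Q)\le2b$, then $\mu(P)-\mu(Q)\le b$.* Let $S=(P_{<m}+Q_{<m})/2$, and write $P_{<m}=(1+\phi)S$ and $Q_{<m}=(1-\phi)S$. Split $\phi=\phi_1+\phi_2$, where $\phi_1=\phi\,\mathbb 1\{|\phi|>\delta/2\}$.

Choose $g=M\operatorname{sign}\phi$ where $|\phi|>\delta/2$, and $g=2M\phi/\delta$ elsewhere. This gives

$$J(P,Q)\ge M\big(\mathbb E_S|\phi_1|+2\,\mathbb E_S\phi_2^2/\delta\big).$$

Since $2b=M\delta/(4n)$, we get $\mathbb E_S|\phi_1|\le\delta/(4n)$ and $\mathbb E_S\phi_2^2\le\delta^2/(8n)$.

The measure $S'=(1+\phi_2-\mathbb E_S\phi_2)S$ is a probability law, because $|\phi_2|\le1/2$. As $\mathbb E_S\phi=0$, we have

$$\mathrm{TV}(P_{<m},S')=\tfrac12\mathbb E_S|\phi_1-\mathbb E_S\phi_1|\le\frac\delta{4n},\qquad\mathrm{KL}(S'\|S)\le\mathbb E_S\phi_2^2\le\frac{\delta^2}{8n}.$$

Subadditivity and Pinsker's inequality give $\mathrm{TV}(P_{<m}^{\otimes n},S^{\otimes n})\le\delta/4+\delta/4$. The same holds for $Q$. So the pair $P,Q$ is feasible in Definition 1, which proves the claim.

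*Second step: $\mu(P)-\mu(Q)-J(P,Q)\le2b$ for all $P,Q$.* This is clear if the gap $d=\mu(P)-\mu(Q)$ is at most $2b$. Otherwise, let $P'=Q+\frac{2b}d(P-Q)\in\mathcal P$. Its gap over $Q$ is $2b>b$. By the first step and convexity,

$$2b<J(P',Q)\le\tfrac{2b}d\,J(P,Q).$$

Thus $J(P,Q)>d$.

*Final step.* The expression

$$\mu(P)-\mu(Q)-(\mathbb E_Pg-\mathbb E_Qg)+\lambda(\mathbb E_Pg^2+\mathbb E_Qg^2)$$

is continuous, convex in $g$ and affine in $(P,Q)$, on compact convex sets. By the second step and the minimax theorem, a single $g$ with $\|g\|_\infty\le M$ makes it at most $2b$ for all $P,Q$.

Dropping the last term, and exchanging $P$ and $Q$, gives $\operatorname{bias}(g)\le2b$. Taking $P=Q$ gives $\mathbb E_Pg^2\le b/\lambda=M^2/(2n)$. ∎

### A.3 Proof of Theorem 2

Consider the test at the end of phase $r$, with $m=2^{r-1}K$. Given the past at the start of phase $r-1$, each average consists of $n=m/K$ independent terms. By (3), inequality (7) applies to their centered sum with $D=256\,na_m$.

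Take a union bound over arms and phases, and add the bias $8a_m$. For a universal $C$, with probability at least $1-1/T$, every difference of two averages is within $CLa_m$ of the corresponding difference of means.

On this event, an optimal arm is never removed, and every arm that passes the test has gap at most $2CLa_m$. Phase $r+1$ has at most $4m$ rounds, so it costs at most $8CL\Lambda_{\rm sta}$. There are at most $L$ such phases.

By (2), phases 0 and 1 cost at most $3K\rho\le24Ka_K\le24\Lambda_{\rm sta}$. The failure event contributes at most $\rho\le\Lambda_{\rm sta}$. ∎

### A.4 Proof of Theorem 3

We begin with a deterministic property of the betting rule. For a sequence $x$ and a set $I$, write $x(I)=\sum_{s\in I}x_s$, with $x_s=0$ outside $[T]$.

**Lemma 2.** *The set $\mathcal D_t$ partitions $[t-2]$ and contains at most two blocks of each size. Moreover, suppose that $|x_t|\le A/\sqrt T$ for all $t$, and that $|z(I)-x(I)|\le A\sqrt{|I|/T}$ for all $I\in\bigcup_{t\le T}\mathcal D_t$. Then the numbers $\beta_t$ in (6) satisfy*

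$$\sum_t\beta_tx_t\ge\frac12\Big(\sum_tx_t\Big)^2-19L^2A^2,\qquad|\beta_t|\le2\max_{r\le t}\Big|\sum_{r\le s<t}x_s\Big|+16A.$$

*Proof.* Sub-blocks of ripe blocks are ripe, and $\{s\}$ is ripe exactly when $s\le t-2$. This gives the partition.

Let $I$ and $J\ni t$ be blocks of the same size, with indices $k$ and $k'$. Then $I$ is ripe if and only if $k'\ge k+2$. A ripe $I$ is maximal if and only if $\lfloor k'/2\rfloor\le\lfloor k/2\rfloor+1$, which forces $k'\le k+3$. So $\mathcal D_t$ has at most two blocks of size $|J|$. These blocks and their coefficients $c(I,t)$ depend on $t$ only through $J$.

Let $\beta^0_t=\sum_{s<t}c(s,t)x_s$. By the preceding paragraph,

$$\beta_t-\beta^0_t=-c(t-1,t)x_{t-1}+\sum_{J\ni t}\eta_J,\qquad|\eta_J|\le4A\sqrt{|J|/T}, \tag{9}$$

where $\eta_J$ does not depend on $t\in J$. Expanding the definition of $c$ gives

$$\sum_t\beta^0_tx_t=\frac12\Big(\sum_tx_t\Big)^2+\frac1{2L}\sum_Jx(J)^2-\sum_tx_t^2.$$

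Therefore

$$\sum_t\beta_tx_t\ge\frac12\Big(\sum_tx_t\Big)^2-3A^2+\sum_J\Big(\frac{x(J)^2}{2L}+\eta_Jx(J)\Big).$$

Each term of the last sum is at least $-L\eta_J^2/2$. There are $L$ block sizes, and the blocks of each size have total length $2^L\le2T$. So $\sum_J\eta_J^2\le32LA^2$, which proves the first inequality.

For $s<t$, the coefficient $c(s,t)$ is nondecreasing in $s$ and at most 2. Thus $\beta_t^0$ is a nonnegative combination of sums $\sum_{r\le s<t}x_s$, with total coefficient at most 2. Finally, (9) is at most $2A+4A\sum_{l<L}\sqrt{2^l/T}\le16A$ in absolute value. ∎

Now let $\Delta^i_t=\mu^i_t-\sum_jp^j_t\mu^j_t$, and let $w^i_t,u_t^i$ be the weight and scale of arm $i$ in round $t$. Then $|\Delta^i_t|\le\rho$, and

$$\sum_iw^i_t\Delta^i_t=0,\qquad\mathcal R_T=\mathbb E\max_i\sum_t\Delta^i_t-\mathbb E\sum_t\Delta^{i_t}_t. \tag{10}$$

For a period $\Pi$ of arm $i$, put $G_\Pi=\Delta^i(\Pi)$.

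**First step: the good event.** We claim that, for a universal $C_1\ge2$ independent of $C_0$, the following hold with probability at least $1-1/T$. For every arm $i$, period $\Pi$ of $i$, block $I$ and interval $E\subseteq[T]$,

$$|\hat z_\Pi(I)-\Delta^i(I\cap\Pi)|\le C_1L^2u_\Pi\,|I|\,a_{|I|}, \tag{11}$$

$$\Big|\sum_{t\in E}\big(\chi_t-\tfrac12\big)\Delta^i_t\Big|\le C_1L\Lambda. \tag{12}$$

Use the filtration in which the laws of round $s$ and all earlier complete trajectories are known before $\chi_s$ is tossed. Inequality (12) follows from (7) with $D=\rho\sqrt T\le\Lambda$ and a union bound.

For (11), fix $i$ and a block size $m$. By (3), the summand of (5) has conditional mean within $8a_m$ of $\Delta^i_s$. Its absolute value is at most $2\|g_m\|_\infty/p^i_s$. Its conditional second moment is at most $2\max_P\mathbb E_Pg_m^2/p^i_s$. Moreover, $1/p^i_s\le4LKu^i_s$.

Center the summand and divide it by the predictable scale $u^i_s\ge1$. Over any fixed interval of at most $m$ rounds, (7) then applies with $D=O(Lma_m)$. Take a union bound over all arms, sizes and intervals. This proves (11), because $I\cap\Pi$ is an interval on which the scale is constant.

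Call this event $\mathcal E$, and take $C_0\ge10^6(2C_1+1)$. Then $\rho\le\varepsilon B$ and $C_1L\Lambda\le\varepsilon B$. By (11) and the partition in Lemma 2, on $\mathcal E$ every statistic $\hat G$ differs from $\sum_{s\in\Pi,s<t}\Delta^i_s$ by at most

$$2C_1L^3u_\Pi\Lambda+\rho\le\varepsilon u_\Pi B.$$

One further round changes that sum by at most $\varepsilon B$. The thresholds in Algorithm 2 therefore imply the following on $\mathcal E$:

- **(a)** Every initial sum of $\Delta^i$ over $\Pi$, including $G_\Pi$, lies in $[-(1+7\varepsilon)u_\Pi B,\ (1+2\varepsilon)u_\Pi B]$.
- **(b)** If $\Pi$ is decided upward, then $G_\Pi\ge(1-\varepsilon)u_\Pi B$.
- **(c)** If $\Pi$ is decided downward, then $G_\Pi\le-(1+4\varepsilon)u_\Pi B$.

**Second step: on $\mathcal E$, the sum of $\Delta^i_t$ over any epoch is at most $7LB/\varepsilon$.** Define $\Psi$ on the integers by $\Psi(0)=0$ and

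$$\Psi(k+1)-\Psi(k)=(1+2\varepsilon)u(k)B.$$

We have $(1+2\varepsilon)u(k)\le(1+4\varepsilon)u(k+1)$. So, by (a) and (c), a decided period that moves the level from $k$ to $k'$ has $G_\Pi\le\Psi(k')-\Psi(k)$.

Let $k$ be the level during the arm's last period in the epoch. The earlier periods sum to at most $\Psi(k)$. By (a), the last one adds at most $\Psi(k+1)-\Psi(k)$. Since $w(k)\le4L$, we have $k\le\ln(4LK)/\varepsilon\le3L/\varepsilon$. The total is at most

$$\Psi(k+1)\le2B(3L/\varepsilon+1)\le7LB/\varepsilon.$$

**Third step: an epoch ends only after many decisions.** Let $v(k)=w(k)u(k)=\max\{e^{\varepsilon k},1\}/K$, and $v_\Pi=w_\Pi u_\Pi$. For a given epoch, let $V$ be the sum of $v_\Pi$ over its decided periods. Its undecided periods all contain its last round, so their values $v_\Pi$ sum to at most $4L+1$.

We claim that, on $\mathcal E$, every epoch except the last satisfies

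$$V\ge\frac L{9\varepsilon^2}. \tag{13}$$

By (10), $\sum_\Pi w_\Pi G_\Pi=0$ over the periods of the epoch. Let $V_+$ and $V_-$ be the parts of $V$ from upward and downward decisions. Then (a) and (b) give

$$V_+-V_-\le7\varepsilon V+2(4L+1).$$

Let $\Phi(k)=\int_0^kv(x)\,dx$. Then $\Phi(k\pm1)-\Phi(k)\le(\pm1+2\varepsilon)v(k)$. If $k_i$ is the level of arm $i$ just before the reset, it follows that

$$\sum_i\Phi(k_i)\le9\varepsilon V+2(4L+1).$$

By (c), a downward move from level $k$ requires $u(k)B\le T\rho\le\varepsilon TB$. Hence every level reached satisfies $\varepsilon k\ge-\ln T\ge-L$.

Now $\varepsilon\Phi(k)$ equals $w(k)-1/K$ for $k\ge0$, and $\varepsilon k/K$ for $k<0$. So $\varepsilon\Phi(k)\ge w(k)-2L/K$ at every level reached. At a reset, $\sum_iw(k_i)>4L$. Therefore

$$2L\le9\varepsilon^2V+2\varepsilon(4L+1)\le9\varepsilon^2V+L,$$

which proves (13).

**Fourth step: the bets profit from decided periods.** In each mode we define numbers $\Gamma_\Pi$, with $|\Gamma_\Pi|\le\rho|\Pi|$, such that

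$$\mathbb E\sum_t\Delta^{i_t}_t=\frac1{16L}\,\mathbb E\sum_\Pi w_\Pi\Gamma_\Pi, \tag{14}$$

and, on $\mathcal E$,

$$\Gamma_\Pi\ge u_\Pi B/200\ \text{ if }\Pi\text{ is decided},\qquad\Gamma_\Pi\ge-u_\Pi B\ \text{ otherwise}. \tag{15}$$

Fix a period $\Pi$ of arm $i$. Write $u=u_\Pi$ and $A=C_1L^2u\Lambda$, so that $LA\le10^{-6}uB$ and $\rho\le A/\sqrt T$. A draw from $p_t$ contributes zero to the expectation of $\Delta^{i_t}_t$.

*Adaptive mode.* Let $\theta^i_t$ be the value (6) computed from $\hat z_\Pi$, whether or not $i$ is the favorite. Put $x_t=\Delta^i_t\mathbb 1\{t\in\Pi\}$ and $\Gamma_\Pi=\sum_{t\in\Pi}\theta^i_tx_t$. By (10), the conditional expectation of $\Delta^{i_t}_t$ is

$$\frac12\sum_j\frac{w^j_t}{4L}\,\frac{1+\theta^j_t}2\,\Delta^j_t=\frac1{16L}\sum_jw^j_t\theta^j_t\Delta^j_t.$$

This proves (14).

In this mode $ma_m\le\Lambda\sqrt{m/T}$. So, on $\mathcal E$, inequality (11) allows us to apply Lemma 2 to $z=\hat z_\Pi$. By (a), $|\beta_t|\le8uB+16A\le10uB$, and there is no clipping. Hence

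$$\Gamma_\Pi\ge\frac{G_\Pi^2/2-19L^2A^2}{10uB}.$$

Together with (b) and (c), this gives (15).

*Oblivious mode.* Let $\mathcal G$ be generated by all the coins $\chi_t$, and by the arms and trajectories of all survey rounds. The environment is fixed, and the levels use only survey data. So the whole survey process can be generated first, independently of $U$ and of the randomness of the other rounds. The periods, the sets $U_\Pi$, the distributions $p_t$ and the event $\mathcal E$ are all $\mathcal G$-measurable.

Let $\mathbb E'$ denote expectation given $\mathcal G$ and $U\in U_\Pi$. Put

$$x_t=(1-\chi_t)\Delta^i_t\mathbb 1\{t\in\Pi\},\qquad\bar\theta^i_t=\mathbb E'\theta_t,\qquad\Gamma_\Pi=\sum_{t\in\Pi}\bar\theta^i_tx_t.$$

When $\chi_t=0$, identity (10) gives

$$\mathbb E[\Delta^{i_t}_t\mid\mathcal G]=\sum_j\frac{w^j_t}{4L}\Big(\frac12+\frac{\bar\theta^j_t}4\Big)\Delta^j_t=\frac1{16L}\sum_jw^j_t\bar\theta^j_t\Delta^j_t.$$

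Also, $\mathbb E[\chi_t\Delta^{i_t}_t]=0$. This proves (14).

Under $\mathbb E'$, the terms $4\zeta_sh_m(Y_s)$ from different non-survey rounds of $\Pi$ are independent. Indeed, the pulled arm depends on earlier terms only when $\zeta_s=0$, and then the term vanishes. By (4), each term has mean within $2\Lambda/\sqrt{mT}$ of $x_s$. So Lemma 2 applies to the numbers $\mathbb E'z(I)$. By linearity, its conclusions hold for $\mathbb E'\beta_t$.

On $\mathcal E$, properties (a)–(c) and (12) have two consequences. Every interval sum of $x$ is at most $(2+\varepsilon)uB$ in absolute value, so $|\mathbb E'\beta_t|\le5uB$. Moreover, $|\sum_tx_t|\ge0.4\,uB$ if $\Pi$ is decided.

It remains to control the clipping. By (4), $\beta_t$ is a sum of at most $T$ independent terms bounded by $512\Lambda$. Each of the at most $2L$ blocks in $\mathcal D_t$ contributes variance $O(\Lambda^2)$. Apply (7) with $D=O(\sqrt L\Lambda)$. For $C_0$ large enough, clipping has conditional probability at most $T^{-2}$, and $|\beta_t|/(10uB)\le T$ always.

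Clipping therefore changes $\mathbb E'\theta_t$ by at most $1/T$, and

$$\Gamma_\Pi\ge\frac{(\sum_tx_t)^2/2-19L^2A^2}{10uB}-\rho.$$

Since $\rho\le10^{-6}B$, this gives (15).

**Final step.** By (10) and (14), the regret is the expectation of

$$\max_i\sum_t\Delta^i_t-\frac1{16L}\sum_\Pi w_\Pi\Gamma_\Pi.$$

This quantity never exceeds $2T\rho$, so the complement of $\mathcal E$ contributes at most $2\rho$.

On $\mathcal E$, split it over the epochs. By the second step and (15), an epoch contributes at most

$$\frac{7LB}\varepsilon-\frac B{16L}\Big(\frac V{200}-(4L+1)\Big)\le\frac{8LB}\varepsilon-\frac{BV}{3200L}.$$

For every epoch except the last, (13) bounds this by

$$\frac{LB}\varepsilon\Big(8-\frac{10^6}{28800}\Big)<0.$$

The last epoch contributes at most $8LB/\varepsilon$. Hence $\mathcal R_T\le8LB/\varepsilon+2\rho=O(L^6\Lambda)$. ∎
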